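# Minimax Estimation in Contaminated Mixture of Experts with a Nonparametric Prompt

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contaminated mixture of experts combines a frozen pre-trained model with a trainable prompt. Its minimax theory has so far required the prompt to have finitely many parameters. We allow the prompt expert to differ from the pre-trained expert by an arbitrary $s$-Hölder function of $d$ inputs, $0<s\le1$. We determine the minimax rate for the mixing proportion up to constants, jointly in the sample size, the size of the proportion and the distance between the two experts. When the prompt neither vanishes nor merges into the pre-trained model, the rate is $n^{-1/2}$ for every smoothness and every dimension, although the prompt itself is subject to the curse of dimensionality. When the prompt merges, the rate passes through about $d/(4s)$ regimes, and the exponent of the distance rises from its parametric value $2$ to $\lceil d/(2s)\rceil$. For an unknown prompt variance we prove the same rate under a dispersion condition, whenever the prompt is learnable. The lower bound rests on a multiscale construction of smooth random prompts that imitate a change in the mixing proportion.

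## 1 INTRODUCTION

A mixture of experts (MoE; Jacobs et al., 1991) combines several regression models through mixing weights. Yan et al. (2025a) used a two-component version, the *contaminated MoE*, to describe fine-tuning. One component is a frozen pre-trained model and the other is a trainable prompt. They asked how the structure of the experts affects estimation.

For experts of the form $\varphi(a^\top x+b)$, their answer is a dichotomy. Suppose the prompt is at distance $\epsilon$ from the pre-trained model. Up to logarithms, the mixing proportion is estimated at the rate $n^{-1/2}\epsilon^{-2}$ for non-linear experts, and as slowly as $n^{-1/2}\epsilon^{-4}$ for linear experts.

The adapters used in practice are large networks whose weights are not identifiable. This raises a more basic question: can the share of the data that belongs to the prompt be determined when the prompt has no known structure, and at what cost? This paper answers it for Hölder prompts, which include Lipschitz networks of any width and depth.

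**Problem setting.** The pairs $(X_i,Y_i)\in[0,1]^d\times\mathbb R$, $i\le n$, are i.i.d. The input has an unknown density $\bar f$, and the response has conditional density
$$p(y|x)=(1-\lambda)f(y|g_0(x),\nu_0)+\lambda f(y|g_0(x)+\Delta(x),\nu).\tag{1}$$
Here $f(\cdot|\mu,\nu)$ is the Gaussian density with mean $\mu$ and variance $\nu$. The pre-trained pair $(g_0,\nu_0)$ is known, so we center and scale $Y$ to make $g_0=0$ and $\nu_0=1$. The proportion $\lambda$, the function $\Delta$ and the variance $\nu=1+\tau$ are unknown.

The truth may depend on $n$. The proportion has order $\lambda_n$ and $\Delta$ has size $\epsilon_n$, where $\lambda_n,\epsilon_n\in(0,1]$. In the terminology of Yan et al., $\lambda_n\to0$ is *prompt vanishing* and $\epsilon_n\to0$ is *prompt merging*. We assume throughout that
$$N:=n\lambda_n^2\to\infty .$$

**The rate.** Let $M:=\max\{2,\lceil d/(2s)\rceil\}$. Put $e_M:=1/2$ and, for $2\le j<M$,
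$$e_j:=\frac{2js}{d+2js}\quad(j\text{ even}),\qquad e_j:=\frac{(2j-1)s}{d+2(j-1)s}\quad(j\text{ odd}).$$
We show that the minimax error for $\lambda$ has order $\lambda_n\min\{1,r_n\}$, where
$$r_n:=\min_{2\le j\le M}\epsilon_n^{-j}N^{-e_j}.\tag{2}$$

**Related works.** Uniform rates for a mixture with one known component were obtained by Gadat et al. (2020) and Do et al. (2023). For regression, Nguyen et al. (2024) gave pointwise rates and Yan et al. (2025a) gave uniform ones. The latter were extended to softmax gates (Yan et al., 2025b) and to classification (Yan et al., 2026). In all these works the unknown component is parametric.

Bordes et al. (2013) treat a linear regression component with an unknown error law, and Deb et al. (2022) treat covariate-dependent proportions. Xiang and Yao (2018) estimate constant proportions at the root-$n$ rate when the regression curves are smooth, univariate and fixed.

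Several of our tools come from semiparametric statistics.

- Orthogonality of high order can give root-$n$ estimation despite a slowly converging nuisance estimate (Mackey et al., 2018; Bonhomme et al., 2024). Our moment equations are of this kind. That theory concerns a fixed, regular truth and does not give minimax rates near a singularity such as merging.
- Shen et al. (2020) use close pairs of inputs to obtain the rate $n^{-4s/(4s+d)}$ for the noise variance of a single regression. We borrow their close pairs and their designs with gaps. Our bounds for $\nu$ extend theirs to model (1).
- Dobriban et al. (2026) combine a close pair with more distant points in the variance problem. Our statistics of odd order use a similar geometry for a different purpose.

**Challenges.** Two difficulties have no parametric counterpart.

*(i) A rough prompt can imitate a smaller proportion.* Lowering $\lambda$ is the same as setting $\Delta$ to zero at a random subset of the sample points. A function that oscillates between the sample points can reproduce several moments of this effect. How many depends on $s$, $d$, $N$ and $\epsilon_n$ together.

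*(ii) Density estimation is too slow.* Earlier analyses transfer a root-$n$ Hellinger rate to the parameters. Here the density converges only at a nonparametric rate, so that route cannot reach (2).

**Table 1.** Estimation errors. The first row holds up to logarithms, with $\epsilon_n$ the distance between parameters. The other rows are minimax rates under the assumptions of Theorem 3, with $|\nu-1|\lesssim\epsilon_n^2$ in the last column.

| Prompt | Proportion | Expert | Variance |
|---|---|---|---|
| Parametric, non-linear (Yan et al., 2025a) | $n^{-1/2}\epsilon_n^{-2}$ | $N^{-1/2}\epsilon_n^{-1}$ | $N^{-1/2}\epsilon_n^{-1}$ |
| Hölder, $d\le4s$ | $n^{-1/2}\epsilon_n^{-2}$ | $N^{-s/(2s+d)}$ | $N^{-1/2}$ |
| Hölder, $d>4s$ | $\lambda_n\min_j\epsilon_n^{-j}N^{-e_j}$ | $N^{-s/(2s+d)}$ | $N^{-4s/(4s+d)}$ |
| Hölder, $\lambda_n=\epsilon_n=1$ | $n^{-1/2}$ | $n^{-s/(2s+d)}$ | $n^{-e_2}$ |

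**Contributions.**

*1. Uniform rates.* We construct an estimator that attains (2) with no logarithmic loss. It does not need to know $\epsilon_n$, and it requires only an upper bound on the input density.

*2. Minimax lower bounds.* We prove that every regime of (2) is optimal up to constants.

*3. The role of expert structure.* Knowing the structure of the prompt does not improve the rate for $\lambda$ when the prompt is well separated, or when $d\le4s$. Its benefit appears under merging in higher dimension, and (2) quantifies it.

**Organization.** Section 2 defines the classes and the estimator. Sections 3 and 4 treat a shared and an unknown prompt variance. Section 5 discusses the results. All proofs are in the appendices.

**Notations.** We set $\gamma:=s/d$ and $v_n:=N^{-s/(2s+d)}$. The Hölder seminorm is $[u]_s:=\sup|u(x)-u(x')|/\|x-x'\|_\infty^s$, and $\|u\|_2^2:=\mathbb E u(X)^2$. For a polynomial $q$, $\|q\|$ is the Euclidean norm of its coefficients. Constants in $\lesssim$ and $\asymp$ depend only on $s$, $d$, the class constant $\kappa$ below and, where relevant, a fixed confidence level. The symbols $O_P$, $o_P$ and $o$ are uniform over the class considered.

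For real $v$, the Hermite polynomials are defined by $\sum_kH_k(y;v)t^k/k!=e^{ty-vt^2/2}$. For a standard normal $Z$ they satisfy
$$H_k(y;v)=\mathbb E(y+\sqrt{-v}\,Z)^k,\qquad \mathbb EH_k(u+\sqrt\nu Z;v)=H_k(u;v-\nu),$$
where $\sqrt{-v}$ may be imaginary.

## 2 PRELIMINARIES

Fix $\kappa\in(0,1)$. Let $\Xi$ be the set of all $(\bar f,\lambda,\Delta,\nu)$ with
$$\bar f\le\kappa^{-1},\quad[\Delta]_s\le\kappa^{-1},\quad\kappa\le\nu\le\kappa^{-1},\quad\kappa\lambda_n\le\lambda\le\lambda_n,\quad\kappa\epsilon_n\le\|\Delta\|_2\le\|\Delta\|_\infty\le\epsilon_n.$$

**Definition 1 (Dispersion).** The prompt is *dispersed* if $\mathbb E\,q(\Delta(X)/\epsilon_n)^2\ge\kappa^2\|q\|^2$ for every polynomial $q$ of degree at most $M$.

**Example.** Let $\Delta=\epsilon_nu$ for a fixed function $u$ and a fixed design. The prompt is dispersed for some $\kappa$ exactly when the law of $u(X)$ has more than $M$ support points. If $\bar f>0$, every non-constant continuous $u$ qualifies. Constant shifts are excluded. These are the prompts that the heat equation slows down in Yan et al. (2025a).

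We study the two classes
$$\Xi_1:=\{\text{members of }\Xi\text{ with }\nu=1\},\qquad\Xi_2:=\{\text{members of }\Xi\text{ with a dispersed prompt}\}.$$

The estimator is built in three steps, after splitting the sample into three nearly equal parts.

*Step 1: a pilot weight.* On the first part, compute the regressogram $\widehat m$ of $Y$ on $X$ with $\asymp N^{d/(2s+d)}$ equal cubes, taking $\widehat m=0$ on empty cubes. Let $\widehat a$ be the root mean square of $\widehat m(X_i)$ over the second part. Let $\phi$ be $\kappa\widehat m/\widehat a$ clipped to $[-1,1]$, with $\phi=0$ if $\widehat a=0$.

*Step 2: removing the pre-trained model.* For a candidate $(\lambda',\tau')$ define
$$W_k(y):=H_k(0;\tau')+\frac{H_k(y;1+\tau')-H_k(0;\tau')}{\lambda'}.$$
Write $\rho:=\lambda/\lambda'$, $\zeta:=1-\rho$ and $\sigma:=\tau'-\tau$. Then
$$\mathbb E[W_k(Y)|X]=\rho H_k(\Delta(X);\sigma)+\zeta H_k(0;\tau+\sigma).\tag{3}$$
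At the true parameters this equals $\Delta(X)^k$. Define the contrasts
$$P_j(u_1,u_2,u_3):=\begin{cases}(u_1-u_2)^j,&j\text{ even},\\(u_1-u_2)^{j-1}(u_1-u_3),&j\text{ odd}.\end{cases}$$
Let $\widehat P_j(y_1,y_2,y_3)$ be obtained by replacing each monomial $u_1^au_2^bu_3^c$ with $W_a(y_1)W_b(y_2)W_c(y_3)$.

*Step 3: local moment equations.* Let $N_j$ be the least power of $2^d$ with $N_j\ge N^{2-2e_j}$. Write $x\sim_jx'$ if $x$ and $x'$ share a cell of the partition of $[0,1]^d$ into $N_j$ equal cubes. Put
$$\mathcal K_j(x_1,x_2,x_3):=N_jN_M\,1\{x_1\sim_jx_2\}\,1\{x_1\sim_Mx_3\}.$$
For $2\le j\le M$ and $0\le l\le j$, let $U_{j,l}(\lambda',\tau')$ be the average of
$$\mathcal K_j(X_{i_1},X_{i_2},X_{i_3})\,\phi(X_{i_1})^l\,\widehat P_j(Y_{i_1},Y_{i_2},Y_{i_3})$$
over ordered triples of distinct indices in the third part. The estimator is
$$(\widehat\lambda_n,\widehat\tau_n)\in\operatorname*{arg\,min}_{\lambda',\tau'}\ \max_{j,l}\ N^{e_j}|U_{j,l}(\lambda',\tau')|.\tag{4}$$
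Here $\lambda'\in[\kappa\lambda_n,\lambda_n]$. We take $\tau'=0$ for $\Xi_1$ and $1+\tau'\in[\kappa,\kappa^{-1}]$ for $\Xi_2$. Finally, set $\widehat\nu_n:=1+\widehat\tau_n$ and $\widehat\Delta_n:=\widehat m/\widehat\lambda_n$.

For a fixed candidate, let $\overline U_{j,l}(\lambda',\tau')$ be the expectation of $U_{j,l}(\lambda',\tau')$ given the first two parts. The next result takes the place of the density estimation rate in parametric analyses.

**Proposition 1.** *Over $\Xi_1$ and over $\Xi_2$, we have $\overline U_{j,l}(\widehat\lambda_n,\widehat\tau_n)=O_P(N^{-e_j})$ for all $j$ and $l$.*

The proof is in Appendix A.1.

## 3 SHARED VARIANCE

When the prompt has the variance of the pre-trained model, the result holds for all sequences $\lambda_n,\epsilon_n$ with $N\to\infty$.

**Theorem 1 (Estimation rate).** *Uniformly over $\Xi_1$,*
$$|\widehat\lambda_n-\lambda|=O_P\big(\lambda_n\min\{1,r_n\}\big).$$

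The proof is in Appendix A.4. To see the mechanism, take $j$ even and $u_i=\Delta(X_i)$. By (3),
$$\mathbb E[\widehat P_j|X_1,X_2,X_3]=\rho^2(u_1-u_2)^j+\rho\zeta(u_1^j+u_2^j).\tag{5}$$
The first term is a bias, which shrinks as $j$ grows. The second is a signal of size $\zeta\epsilon_n^j$, which also shrinks. Formula (2) picks the best order. For odd $j$ the signal of $(u_1-u_2)^j$ cancels, so a third and more distant point is needed. This is why $e_j$ depends on the parity of $j$.

Three consequences follow.

(i) If $d\le4s$, then $M=2$ and the error is $n^{-1/2}\epsilon_n^{-2}$. The rate known for parametric non-linear experts therefore needs no parametric assumption.

(ii) If $d>4s$ and merging is slow, the error is $n^{-1/2}\epsilon_n^{-\lceil d/(2s)\rceil}$. As merging accelerates, lower orders take over. Every even $j<M$ is optimal on some range, because the points $(j,e_j)$ lie on or below the strictly concave curve $j\mapsto2js/(d+2js)$, and the even ones with $j<M$ lie on it.

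(iii) The relative error tends to zero once $\epsilon_n\gg N^{-e_2/2}$. For $d>2s$, this threshold is below the regression rate $v_n$.

For Lipschitz prompts in dimension seven, the relative error is as follows.

| Range of $\epsilon_n$ | Relative error |
|---|---|
| $\epsilon_n\le N^{-2/11}$ | $1$ |
| $N^{-2/11}\le\epsilon_n\le N^{-1/11}$ | $\epsilon_n^{-2}N^{-4/11}$ |
| $N^{-1/11}\le\epsilon_n\le N^{-1/22}$ | $\epsilon_n^{-3}N^{-5/11}$ |
| $N^{-1/22}\le\epsilon_n\le1$ | $\epsilon_n^{-4}N^{-1/2}$ |

The next theorem shows that no estimator can improve any of these regimes.

**Theorem 2 (Minimax lower bound).** *There are $\kappa_0,c>0$, depending only on $s$ and $d$, such that for $\kappa\le\kappa_0$,*
$$\liminf_{n\to\infty}\ \inf_{\overline\lambda_n}\ \sup_{\Xi_1\cap\Xi_2}\ \mathbb P\Big(|\overline\lambda_n-\lambda|\ge c\lambda_n\min\{1,r_n\}\Big)\ge\frac14.$$
*The infimum is over all estimators.*

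The proof is in Appendices B.1–B.3. It reproduces each cumulant of independent Bernoulli noise with Hölder functions. An even cumulant needs one spatial scale. For an odd cumulant we use a telescoping sum over about $\log N$ scales.

## 4 UNKNOWN VARIANCE

When $\nu$ is unknown, the heat equation $\partial_\mu^2f=2\partial_\nu f$ lets fine oscillations of $\Delta$ pass for noise. This slows the estimation of $\nu$, but the loss does not spread to $\lambda$.

We assume that $\epsilon_n/v_n\to\infty$, so that the prompt is larger than its own estimation error. Yan et al. (2025a) impose a consistency condition for the same reason.

**Theorem 3 (Estimation rates).** *Suppose that $\epsilon_n/v_n\to\infty$ and $d\ge2$. Uniformly over $\Xi_2$,*
$$|\widehat\lambda_n-\lambda|=O_P(\lambda_nr_n),\qquad\|\widehat\Delta_n-\Delta\|_2=O_P(v_n),\qquad|\widehat\nu_n-\nu|=O_P\big(N^{-e_2}+|\nu-1|r_n\big).$$

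The proof is in Appendix A.3. If $|\nu-1|\lesssim\epsilon_n^2$, the last bound is $O_P(N^{-e_2})$.

**Theorem 4 (Minimax lower bounds).** *Under the assumptions of Theorem 3, let $\kappa\le\kappa_0$ and restrict $\Xi_2$ to $|\nu-1|\le\epsilon_n^2$. There is $c>0$ such that, for large $n$, every estimator satisfies*
$$\sup\mathbb P\big(|\overline\lambda_n-\lambda|\ge c\lambda_nr_n\big)\ge c,\quad\sup\mathbb P\big(\|\overline\Delta_n-\Delta\|_2\ge cv_n\big)\ge c,\quad\sup\mathbb P\big(|\overline\nu_n-\nu|\ge cN^{-e_2}\big)\ge c.$$

The proof is in Appendix B.4.

Take $\lambda_n=\epsilon_n=1$. The two theorems then give three minimax rates in one model:
$$n^{-1/2}\ \text{ for }\lambda,\qquad n^{-\min\{1/2,\,4s/(4s+d)\}}\ \text{ for }\nu,\qquad n^{-s/(2s+d)}\ \text{ for }\Delta .$$
As $s/d\to0$, the last two exponents tend to zero while the first is unchanged.

## 5 DISCUSSION

We have determined the minimax rate for the mixing proportion of a contaminated MoE with a Hölder prompt. Prompt vanishing enters the relative error only through the effective sample size $n\lambda_n^2$. Prompt merging interacts with the roughness of the prompt and produces the family of rates in (2).

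**Practical implications.** The share of the data that needs a new expert can be measured accurately even when that expert cannot be learned accurately. If the downstream task is far from the pre-trained one, a flexible prompt costs nothing in the rate for $\lambda$. If the tasks are close, flexibility can raise the merging exponent from $2$ to $\lceil d/(2s)\rceil$. In high dimension this effect is much larger than the gap between linear and non-linear experts.

**Limitations and future directions.**

- The exact rates are for $s\le1$. The upper bounds apply to smoother prompts but need not be sharp. Variance estimation is already delicate in that range (Aronow and Lopatto, 2026; Dobriban et al., 2026).
- The least favorable designs have density at most $2$ and vanish on thin gaps. We do not prove the lower bounds for $\lambda$ and $\nu$ under the uniform design when $d>4s$.
- For unknown variance, we do not cover prompts that are not dispersed or that have size $O(v_n)$.
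- The estimator uses $s$, $\kappa$ and the order of magnitude $\lambda_n$. Its constants grow with $d/s$, and we have not studied it numerically.

---

# Supplement

Appendix A proves the upper bounds and Appendix B the lower bounds. We write $\epsilon=\epsilon_n$ and $\delta_j:=N^{-\gamma(2-2e_j)}$. Thus $\delta_j\asymp N_j^{-\gamma}$ and $\delta_M=N^{-\gamma}$.

Each of the two fractions defining $e_j$ is less than $1/2$ exactly when $2\gamma j<1$. Direct substitution gives
$$\delta_j^{\,j}\le N^{-e_j}\ \ (j\text{ even}),\qquad\delta_j^{\,j-1}\delta_M\le N^{-e_j}\ \ (j\text{ odd}),\qquad\text{with equality if }j<M.\tag{6}$$
For $3\le j\le M$ we have $e_2<e_j\le1/2$, so $\delta_2\le\delta_j\le\delta_M$. For odd $j\le M$,
$$0<e_j-e_{j-1}\le\frac{\gamma}{1+2\gamma(j-1)}\le\frac\gamma{1+4\gamma}.\tag{7}$$

## A PROOFS FOR THE ESTIMATION RATES

### A.1 Proof of Proposition 1

Let $h_0:=1$ and $h_i(y):=H_i(y;1)/\lambda_n$ for $1\le i\le M$. We have
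$$H_k(y;1+\tau')=\sum_i\binom kiH_i(y;1)H_{k-i}(0;\tau').$$
Hence $W_k$ is a linear combination of the $h_i$ whose coefficients are bounded uniformly over candidates. It follows that $U_{j,l}$ is a bounded linear combination of finitely many U-statistics with kernels
$$\psi=\mathcal K_j\,\phi(X_1)^l\,h_a(Y_1)h_b(Y_2)h_c(Y_3),$$
and these kernels do not depend on the candidate.

For $i\ge1$ we have $\mathbb E[H_i(Y;1)|X]=\lambda H_i(\Delta(X);-\tau)$. Therefore $|\mathbb E[h_i(Y)|X]|\lesssim1$ and $\mathbb E[h_i(Y)^2|X]\lesssim\lambda_n^{-2}$. Condition on the first two parts of the sample. By Hoeffding's variance formula, each of these U-statistics has variance at most a constant times
$$\sum_{\emptyset\ne A\subset\{1,2,3\}}n^{-|A|}\,\mathbb E\big[\mathbb E[\psi|X_A,Y_A]^2\big]\ \lesssim\ \sum_{A\ne\emptyset}N^{-|A|}\,\mathbb E\big[\mathbb E[\mathcal K_j|X_A]^2\big].$$
Since $\bar f$ is bounded, $\mathbb E\mathcal K_j\lesssim1$. For $|A|=1,2,3$, the conditional mean $\mathbb E[\mathcal K_j|X_A]$ is $O(1)$, $O(N_j)$ and $O(N_jN_M)$ respectively. The variance is thus
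$$O\big(N^{-1}+N_jN^{-2}+N_jN_MN^{-3}\big)=O(N^{-2e_j}).$$
This proves that $\sup_{\lambda',\tau'}|U_{j,l}-\overline U_{j,l}|=O_P(N^{-e_j})$.

Write $u_i:=\Delta(X_i)$. On the support of $\mathcal K_j$,
$$|u_1-u_2|\lesssim\delta_j,\qquad|u_1-u_3|\lesssim\delta_M.\tag{8}$$
At the true parameters, $\mathbb E[\widehat P_j|X_1,X_2,X_3]=P_j(u_1,u_2,u_3)$, which is $O(N^{-e_j})$ by (6) and (8). The criterion in (4) is therefore $O_P(1)$ at the truth, and hence at the minimizer. The uniform deviation bound completes the proof. ∎

### A.2 Two lemmas

Put $z(x):=\Delta(x)/\epsilon\in[-1,1]$ and $b:=\kappa\epsilon/\|\Delta\|_2\in[\kappa,1]$.

**Lemma 1.**

*(a) $\|\widehat m-\lambda\Delta\|_2=O_P(\lambda_nv_n)$. If $\epsilon/v_n\to\infty$, then $\|\phi-bz\|_2=o_P(1)$.*

*(b) If $0\le w\lesssim1$ and $\mathbb Ew(X)\gtrsim1$, then $\mathbb E[\mathcal K_jw(X_1)]\gtrsim1$.*

*Proof.* (a) The regression function is $\lambda\Delta$, and the conditional variance is bounded. Suppose the regressogram has $k$ cubes. A cube of probability $p$ that holds $n_Q$ points contributes to the squared risk its squared bias and at most
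$$Cp\big\{\mathbb E[1\{n_Q>0\}/n_Q]+\mathbb P(n_Q=0)\big\}\lesssim1/n.$$
The squared risk is thus $O(k/n+\lambda_n^2k^{-2\gamma})=O(\lambda_n^2v_n^2)$.

By Markov's inequality, the empirical norm of $\widehat m-\lambda\Delta$ on the second part is also $O_P(\lambda_nv_n)$. Apply Chebyshev's inequality to the bounded variables $z(X_i)^2$, whose mean is at least $\kappa^2$. If $\epsilon/v_n\to\infty$, this gives $\widehat a/(\lambda\|\Delta\|_2)\to1$ in probability. So $\|\kappa\widehat m/\widehat a-bz\|_2=o_P(1)$. Clipping does not increase this error, since $|bz|\le1$.

(b) Let $\bar f_j$ be the average of $\bar f$ over the cells of the $j$th partition. Then $\mathbb E[\mathcal K_j|X_1]=\bar f_j(X_1)\bar f_M(X_1)$ and $\mathbb P(\bar f_j(X)\le t)\le t$. Hence $\mathbb E[\mathcal K_jw(X_1)]\ge t^2(\mathbb Ew-2t\|w\|_\infty)$. Take $t$ to be a small constant. ∎

Fix a confidence level. In the rest of Appendix A we work on an event of that probability on which Proposition 1 and Lemma 1(a) hold with deterministic $O$ and $o$ terms.

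The quantities $\rho,\zeta,\sigma$ now refer to the candidate $(\widehat\lambda_n,\widehat\tau_n)$, which is held fixed in all expectations. Note that $\rho\asymp1$ and $|\widehat\lambda_n-\lambda|\le\lambda_n|\zeta|$. Let $F_j:=\mathbb E[\widehat P_j|X_1,X_2,X_3]$ for a fresh triple, so that $\overline U_{j,l}=\mathbb E[\mathcal K_j\phi(X_1)^lF_j]$.

**Lemma 2.** *Let $\epsilon/v_n\to\infty$. Let $q$ be a polynomial of degree at most $j$ with $\mathbb Eq(z(X))^2\gtrsim\|q\|^2$. Suppose that, uniformly on the support of $\mathcal K_j$,*
$$F_j=q(z(X_1))+o(\|q\|)+O(N^{-e_j}).$$
*Then $\|q\|\lesssim N^{-e_j}$.*

*Proof.* Assume $q\ne0$. The function $w:=q(\phi/b)/\|q\|$ is a bounded linear combination of $\phi^0,\dots,\phi^j$. Proposition 1 therefore gives $|\mathbb E[\mathcal K_jw(X_1)F_j]|\lesssim N^{-e_j}$.

By Lemma 1(a), $\|w-q(z)/\|q\|\,\|_2=o(1)$. Since $\mathbb E[\mathcal K_j|X_1]\lesssim1$, it follows that
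$$\mathbb E[\mathcal K_jw(X_1)F_j]=\frac{\mathbb E[\mathcal K_jq(z(X_1))^2]}{\|q\|}+o(\|q\|)+O(N^{-e_j}).$$
The first term on the right is $\gtrsim\|q\|$ by Lemma 1(b). ∎

### A.3 Proof of Theorem 3

By (3) and the conditional independence of the responses,
$$F_j=\sum_{A\subset\{1,2,3\}}\zeta^{|A|}\rho^{3-|A|}F_{j,A},\qquad F_{j,A}:=\mathbb E_ZP_j(\xi_1,\xi_2,\xi_3).\tag{9}$$
Here $\xi_i=\sqrt{-\tau-\sigma}\,Z_i$ for $i\in A$ and $\xi_i=u_i+\sqrt{-\sigma}\,Z_i$ otherwise, with independent standard normal $Z_i$. Note that $\delta_M\le v_n=o(\epsilon)$.

**Step 1: order two.** Formula (9) gives
$$F_2=\rho^2(u_1-u_2)^2+\rho\zeta(u_1^2+u_2^2)-2(\sigma+\zeta\tau).$$
By (6), (8) and dispersion, Lemma 2 applies with $q(z)=2\rho\zeta\epsilon^2z^2-2(\sigma+\zeta\tau)$. Hence
$$|\zeta|\lesssim\epsilon^{-2}N^{-e_2},\qquad|\sigma|\lesssim N^{-e_2}+|\zeta\tau|.\tag{10}$$

**Step 2: orders $3\le j\le M$.** This step arises only when $M\ge3$. In that case $N^{-e_2}=\delta_2^2\le\delta_j^2=o(\epsilon^2)$. With $\omega:=\epsilon+|\tau|^{1/2}$, the bounds (10) give
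$$\zeta=o(1),\qquad|\sigma|^{1/2}\lesssim\delta_j+|\zeta|^{1/2}\omega=o(\omega).\tag{11}$$
Put $w_j:=\omega^j$ for even $j$ and $w_j:=\epsilon\omega^{j-1}$ for odd $j$.

Each $F_{j,A}$ is a polynomial in $(u_1,u_2,u_3,\tau,\sigma)$. It is homogeneous of degree $j$ when $\tau$ and $\sigma$ have weight two. For odd $j$, every monomial therefore contains some $u_i$. Consequently $|F_{j,A}|\lesssim w_j$. Moreover, replacing $(u_2,u_3,\sigma)$ by $(u_1,u_1,0)$ changes $F_{j,A}$ by $o(w_j)$. We now treat the terms of (9) according to $|A|$.

*Terms with $|A|\ge2$.* These are $O(\zeta^2w_j)=o(|\zeta|w_j)$.

*Terms with $|A|=1$.* After the replacement, the values of $F_{j,A}$ for $A=\{1\},\{2\},\{3\}$ are as follows.

- For even $j$: $H_j(u_1;\tau)$, $H_j(u_1;\tau)$ and $0$.
- For odd $j$: $-H_j(u_1;\tau)$, $0$ and $0$.

These terms therefore sum to $c_j\zeta H_j(u_1;\tau)+o(|\zeta|w_j)$, with $c_j\in\{2,-1\}$.

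*The term $A=\emptyset$.* For even $j$,
$$|F_{j,\emptyset}|=|H_j(u_1-u_2;2\sigma)|\lesssim(\delta_j+|\sigma|^{1/2})^j.$$
For odd $j$, Gaussian integration by parts gives
$$F_{j,\emptyset}=(u_1-u_3)H_{j-1}(u_1-u_2;2\sigma)-(j-1)\sigma H_{j-2}(u_1-u_2;2\sigma).$$
Since $H_{j-2}$ is an odd polynomial, $|F_{j,\emptyset}|\lesssim\delta_M(\delta_j+|\sigma|^{1/2})^{j-1}$. Now use (6) and (11), together with $j\ge4$ in the even case and $\delta_M=o(\epsilon)$ in the odd case. Both cases give $F_{j,\emptyset}=O(N^{-e_j})+o(|\zeta|w_j)$.

Let $q(z):=c_j\zeta H_j(\epsilon z;\tau)$. Its coefficients are nonzero constant multiples of $\zeta\epsilon^{j-2i}\tau^i$ for $0\le i\le\lfloor j/2\rfloor$. So $\|q\|\asymp|\zeta|w_j\ge|\zeta|\epsilon^j$. Lemma 2 gives $|\zeta|\lesssim\epsilon^{-j}N^{-e_j}$.

**Step 3: conclusion.** Steps 1 and 2 show that $|\zeta|\lesssim r_n$. This is the bound for $\lambda$, and (10) then gives the bound for $\nu$.

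For the expert, write $\widehat\Delta_n-\Delta=(\widehat m-\lambda\Delta)/\widehat\lambda_n-\zeta\Delta$. The first term has norm $O(v_n)$ by Lemma 1(a). Since $d\ge2$, we have $\gamma\le1/2$ and so $N^{-e_2}\le v_n^2$. The second term thus has norm $O(N^{-e_2}/\epsilon)=o(v_n)$. ∎

### A.4 Proof of Theorem 1

Here $\tau=\sigma=0$. For even $j$, use (5), (6), (8) and Proposition 1 with $l=0$ to get
$$|\zeta|\epsilon^j\,\mathbb E[\mathcal K_jz(X_1)^j]\lesssim N^{-e_j}.$$
Since $\mathbb Ez^j\ge\kappa^j$, Lemma 1(b) gives $|\zeta|\lesssim\epsilon^{-j}N^{-e_j}$.

For odd $j$, split the sequence into two subsequences.

- If $\epsilon\le N^{-\gamma/(1+4\gamma)}$, then by (7) the bound of order $j-1$ implies the bound of order $j$.
- Otherwise $\epsilon/v_n\to\infty$, and (10) holds by the even case. Step 2 of Appendix A.3 then applies. Its polynomial $q$ is now a multiple of $z^j$, so $\mathbb Ez^{2j}\ge\kappa^{2j}$ replaces dispersion.

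Thus $|\zeta|\lesssim r_n$. The bound $|\widehat\lambda_n-\lambda|\le\lambda_n$ holds by construction. ∎

## B PROOFS FOR THE MINIMAX LOWER BOUNDS

We compare two priors that are independent across spatial blocks and have nearly equal moments, in the tradition of Lepski et al. (1999) and Robins et al. (2009). In this appendix, constants depend only on $s$ and $d$. Set
$$\lambda:=\lambda_n/2,\qquad\Delta_0(x):=\epsilon(1+x^{(1)})/4,$$
where $x^{(1)}$ is the first coordinate of $x$.

**Class membership.** Suppose that $\bar f\le2$, the proportion lies in $[\lambda_n/4,\lambda_n]$ and $\nu\in[1,2]$. Suppose also that, on the support of $\bar f$, we have $[\Delta]_s\le1$ and $|\Delta-\Delta_0|\le a_0\epsilon$ for a small constant $a_0$.

By McShane's extension theorem and clipping, $\Delta$ extends to the cube with $[\Delta]_s\le1$ and $\|\Delta\|_\infty\le\epsilon$. The variable $\Delta_0(X)/\epsilon$ has density at most $8$. By the Remez inequality, the length of $\{|q|\le t\}\cap[0,1]$ tends to zero with $t$, uniformly over $q$ of degree at most $M$ with $\|q\|=1$. Hence $\mathbb Eq(\Delta_0(X)/\epsilon)^2\gtrsim\|q\|^2$, and for small $a_0$ the same holds for $\Delta$.

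All such models therefore belong to $\Xi_2$ when $\kappa\le\kappa_0$. Those with $\nu=1$ also belong to $\Xi_1$.

### B.1 An information bound

Let $X$ be uniform on a union of $K\ge N$ disjoint sets of equal volume, called blocks. Consider two laws $\mathbb P_0,\mathbb P_1$ of the sample, each of the following form.

Given the design, latent values $u_1,\dots,u_n$ are drawn independently across blocks. The law of any subfamily depends only on its own design points. Given these values, the $Y_m$ are independent with laws $(1-\lambda)\mathcal N(0,1)+\lambda\mathcal N(u_m,1)$. Under $\mathbb P_0$ we require $|u_m|\le1$.

For $r$ independent uniform points $x=(x_1,\dots,x_r)$ of a block, define
$$D_r:=\max_{\text{blocks}}\ \mathbb E_x\sum_{\alpha\in\{1,2,\dots\}^r}\frac{3^{|\alpha|}}{\alpha!}\big(\mathbb E_0[u^\alpha|x]-\mathbb E_1[u^\alpha|x]\big)^2.$$

**Lemma 3.** $\displaystyle\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le e^4K\sum_{r\ge1}\frac{(2N/K)^r}{r!}D_r.$

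*Proof.* Condition on the design and consider a block with $p$ points. Let $\ell_u(y):=e^{uy-u^2/2}-1=\sum_{k\ge1}u^kH_k(y;1)/k!$. With respect to $\mathcal N(0,I_p)$, the responses have density
$$L_i=\mathbb E_i\prod_m\big(1+\lambda\ell_{u_m}(y_m)\big).$$
Taking norms under that Gaussian law, the divergence in this block is at most
$$\int\frac{(L_1-L_0)^2}{L_0}\le\|L_1-L_0\|_{L^4}^2\,\|L_0^{-1}\|_{L^2}.$$
For $t\ge-1/2$ we have $(1+t)^{-2}\le1-2t+8t^2$. Also $\int\ell_u=0$, and $\int\ell_u^2\le2$ for $|u|\le1$. Jensen's inequality then gives $\|L_0^{-1}\|_{L^2}\le(1+16\lambda^2)^p$.

Gaussian hypercontractivity (Nelson, 1973) states that $\|G\|_{L^4}^2\le\sum_k3^k\|G_k\|_{L^2}^2$, where $G_k$ is the Hermite component of $G$ of degree $k$. Apply it to $L_1-L_0$ and group the multi-indices by their support. After averaging over the positions of the points, the divergence is at most
$$(1+16\lambda^2)^p\sum_r\binom pr\lambda^{2r}D_r.$$
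Finally, $p$ is binomial with parameters $n$ and $1/K$, and $1+16\lambda^2\le5$. Therefore
$$\mathbb E\Big[(1+16\lambda^2)^p\binom pr\Big]\le\frac{(5n/K)^r}{r!}e^{16n\lambda^2/K}.$$
Substitute $n\lambda^2=N/4\le K/4$ and sum over the blocks. ∎

### B.2 Reproducing power sums with Hölder functions

Let $\eta:=c_0\min\{1,r_n\}$, where $c_0\le1/2$ will be chosen small. Let $K$ be the power of $2^d$ in $[N,2^dN)$, and set $\theta:=\epsilon K^\gamma\asymp\epsilon/\delta_M$. In this subsection $M\ge3$, and we work in one block rescaled to the unit cube.

For $2\le j<M$, choose a multiple $L_j$ of $5$ with $2^{dL_j}\asymp N^{1-2e_j}$. Then $\theta2^{sL_j}\asymp\epsilon/\delta_j$. By (2) and (6),
$$\eta(\epsilon/\delta_j)^j\le c_0\ \ (j\text{ even}),\qquad\eta(\epsilon/\delta_j)^{j-1}(\epsilon/\delta_M)\le c_0\ \ (j\text{ odd}).\tag{12}$$

**The support.** A level-$l$ cube is a dyadic cube of side $2^{-l}$. Put
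$$g_l:=c\max\Big\{(1+l)^{-2},\ \max_j(1+|L_j-l|)^{-2}\Big\},$$
with $c$ so small that $2d\sum_{l\ge0}g_l\le1/2$. Let $S$ be the set of points that, for every $l\le\max_jL_j$, lie at distance at least $g_l2^{-l}$ from the boundary of their level-$l$ cube. The volume of $S$ is at least $1/2$.

For functions on $S$, define the submultiplicative norm
$$\|\chi\|_*:=(1+\theta)\|\chi\|_\infty+\theta[\chi]_s.$$
A *level-$l$ sign function* takes values $\pm1$ and is constant on level-$l$ cubes. Its norm is at most $1+3\theta(2^l/g_l)^s$.

**Forms.** For $x\in S^r$ and $t\in\mathbb C^r$, write
$$\langle t,\chi\rangle:=\sum_mt_m\chi(x_m),\qquad p_j(t):=\sum_mt_m^j.$$
A *form of degree $j$* is a finite sum $T=\sum_ia_i\prod_{m=1}^j\langle t,\chi_{im}\rangle$, where the real numbers $a_i$ and the functions $\chi_{im}$ do not depend on $r$, $x$ or $t$. Its *cost* is $\sum_i|a_i|\prod_m\|\chi_{im}\|_*$. The cost is subadditive and submultiplicative.

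**Lemma 4.** *For each $1\le j<M$ there are a form $T_j$ of degree $j$ and a nonnegative integer-valued function $E_j(x)$ such that*
$$\eta\,\mathrm{cost}(T_j)\lesssim c_0,\qquad|T_j-p_j(t)|\lesssim E_j(x)\|t\|_1^j.$$
*Moreover $E_1=0$. For $j\ge2$ and $x$ uniform on $S^r$, we have $\mathbb E\,E_j^{2M}\lesssim r^3N^{2e_j-1}$.*

*Proof.* Take $T_1=\langle t,1\rangle$. Its cost is $1+\theta\lesssim1+(\epsilon/\delta_2)^2$, so (12) applies. Now fix $j\ge2$ and write $L=L_j=5I$.

**Step 1: building blocks.** For a cube $Q$, let $t(Q):=\sum_{x_m\in Q}t_m$. Let $p_{i,k}(Q)$ be the sum of $t(Q')^i$ over the level-$k$ cubes $Q'\subset Q$.

Let $\Phi$ be the polynomial with $y^j+y'^j=\Phi(y+y',y^2+y'^2)$. Its monomials have the form $y_1^{j-2b}y_2^b$. For $l\le k$ define
$$\Gamma(l,k):=\sum_{Q\text{ of level }l}\Phi\big(t(Q),p_{2,k}(Q)\big).$$
In particular, $\Gamma(k,k)=\sum_Qt(Q)^j$, with the sum over level-$k$ cubes.

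We check that $\Gamma(l,k)$ is a form. Let $\xi_1,\dots,\xi_{j-1}$ be independent uniformly random level-$l$ sign functions, and let $\xi_j$ be their product. Let $\psi_1,\dots,\psi_b$ be further independent uniformly random level-$k$ sign functions. The expectation $\mathbb E\prod_i\xi_i(y_i)$ is $1$ if $y_1,\dots,y_j$ share a level-$l$ cube and $0$ otherwise. Expanding both sides therefore gives
$$\sum_Qt(Q)^{j-2b}p_{2,k}(Q)^b=\mathbb E\Big[\prod_{i=1}^b\langle t,\xi_{2i-1}\psi_i\rangle\langle t,\xi_{2i}\psi_i\rangle\prod_{i=2b+1}^j\langle t,\xi_i\rangle\Big].\tag{13}$$
The right side involves $2b$ sign functions of level $k$ and $j-2b$ of level $l$.

**Step 2: $j$ even, or $\epsilon\le\delta_j$.** Take $T_j=\Gamma(L,L)$. Since $g_L\asymp1$, its cost is $O((1+\epsilon/\delta_j)^j)$. This satisfies the cost bound, by (12) for even $j$ and trivially when $\epsilon\le\delta_j$.

We have $T_j=p_j$ outside the event $\mathcal C$ that two points share a level-$L$ cube. Since $\mathbb P(\mathcal C)\lesssim r^22^{-dL}$, we may take $E_j=1_{\mathcal C}$.

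**Step 3: $j$ odd and $\epsilon>\delta_j$.** Put $l_i:=3i$ and $k_i:=L-2i$ for $0\le i\le I$, so that $l_I=k_I$. In the manner of a sparse grid (Smolyak, 1963), set
$$T_j:=\Gamma(l_0,k_0)+\sum_{i=1}^I\big[\Gamma(l_i,k_i)-\Gamma(l_{i-1},k_i)\big].$$

*Accuracy.* Define
$$V(l,k):=\Gamma(l,k)-\Gamma(k,k)=\sum_{Q\text{ of level }l}\big[\Phi(t(Q),p_{2,k}(Q))-p_{j,k}(Q)\big].$$
Since $V(l_I,k_I)=0$, rearranging the sum gives
$$T_j=\Gamma(L,L)+\sum_{i=0}^{I-1}\big[V(l_i,k_i)-V(l_i,k_{i+1})\big].$$
Each bracket is $O(\|t\|_1^j)$. Consider the contribution of a level-$l_i$ cube $Q$ to the $i$th bracket.

- If $Q$ holds at most two points, it contributes zero to both terms, by the definition of $\Phi$.
- If the points of $Q$ lie in distinct level-$k_{i+1}$ cubes, it contributes equally to both terms.

So the bracket vanishes outside the event $\mathcal C_i$ that three points share a level-$l_i$ cube and two of them share a level-$k_{i+1}$ cube. We have
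$$\mathbb P(\mathcal C_i)\lesssim r^32^{-d(l_i+k_{i+1})}\lesssim r^32^{-dL}2^{-i}.$$
Set $E_j:=1_{\mathcal C}+\sum_i1_{\mathcal C_i}$. If $E_j\ge m\ge2$, then some $\mathcal C_i$ with $i\ge m-2$ occurs. Hence $\mathbb P(E_j\ge m)\lesssim r^32^{-dL}2^{-m}$ for all $m\ge1$, which gives the moment bound.

*Cost.* Let
$$A_i:=\theta(1+i)^22^{3is},\qquad B_i:=\theta(1+i)^22^{(L-2i)s},$$
so that $A_i\le B_i$. By the choice of $g_l$, sign functions of level $l_{i-1}$ or $l_i$ have norm $O(1+A_i)$. Those of level $k_i$ have norm $O(1+B_i)$.

Because $j$ is odd, $j-2b\ge1$ in (13). The $i$th term in the definition of $T_j$ therefore has cost of order at most
$$(1+A_i)(1+B_i)^{j-1}\lesssim1+B_i^{j-1}+A_iB_i^{j-1}.$$
Since $2(j-1)>3$, the last two terms decay geometrically in $i$, up to polynomial factors. Summing over $i$,
$$\mathrm{cost}(T_j)\lesssim\log N+(\epsilon/\delta_j)^{j-1}+(\epsilon/\delta_j)^{j-1}(\epsilon/\delta_M).$$
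We multiply by $\eta$ and bound the three terms.

- For the first, $\eta\le c_0(\delta_2/\epsilon)^2\le c_0(\delta_2/\delta_j)^2$, and $\delta_2/\delta_j$ is a negative power of $N$.
- The second is at most $c_0$ by (12) for $j-1$, since $\delta_{j-1}\le\delta_j$.
- The third is at most $c_0$ by (12) for $j$. ∎

### B.3 Proof of Theorem 2

Let $\beta_1,\beta_2,\dots$ be independent Bernoulli$(1-\eta)$ variables. In the setting of Lemma 3, the latent values $u_m=\beta_m\Delta(x_m)$ generate model (1) with expert $\Delta$ and proportion $\lambda(1-\eta)$.

We construct a mixture $\mathbb P_0$ of models with proportion $\lambda(1-\eta)$ and a mixture $\mathbb P_1$ of models with proportion $\lambda$, such that $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Any estimator then errs by at least $\lambda\eta/2$ with probability at least $1/4$ under one of them, which proves the theorem.

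**The case $M=2$.** Use the uniform design with $K$ equal blocks. Take $u_m=\beta_m\Delta_0(x_m)$ under $\mathbb P_0$ and $u_m=(1-\eta)\Delta_0(x_m)$ under $\mathbb P_1$. The moments agree when $|\alpha|=1$. Otherwise they differ by at most $|\alpha|\eta(\epsilon/2)^{|\alpha|}\le\eta\epsilon^2$. So $D_r\le e^{3r}c_0^2/N$, and Lemma 3 gives $\mathrm{KL}\lesssim c_0^2$.

Assume now that $M\ge3$. Let $\mathcal B:=\{\chi:\|\chi\|_*\le a\}$, where $a\le1$ is a small constant. Implied constants below do not depend on $a$ or $c_0$.

**Step 1: a signed measure that imitates Bernoulli noise.** Write $\log(1+\eta(e^{-y}-1))=\sum_jb_jy^j$, so that $|b_j|\lesssim\eta$ for $j<M$. As power series in $t$,
$$\mathbb E\exp\Big(\sum_mt_m(\beta_m-1)\Big)=\exp\Big(\sum_jb_jp_j(t)\Big).\tag{14}$$
For $1\le i<M$, let $G_i$ be the part of degree $i$ of $\exp(\sum_{j<M}b_jT_j)$. By Lemma 4, it is a form of cost $O(c_0)$.

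Rescale each function in $G_i$ to have norm $a/M$. Then apply the polarization identity
$$i!\prod_{m\le i}y_m=\mathbb E\Big[\prod_m\varepsilon_m\Big(\sum_m\varepsilon_my_m\Big)^i\Big],$$
where the $\varepsilon_m$ are independent uniform signs. This gives a finitely supported signed measure $\mu_i$ on $\mathcal B$, of total variation $O(a^{-M}c_0)$, with $\int\langle t,\psi\rangle^i\,d\mu_i(\psi)=i!\,G_i$.

Vandermonde matrices are invertible. So there are fixed, finitely supported signed measures $\varsigma_0,\dots,\varsigma_{M-1}$ on $[0,1/3]$ with $\int y^k\,d\varsigma_i=1\{k=i\}$ for $0\le k<M$.

Let $\mu$ be the sum over $1\le i<M$ of the images of $\varsigma_i\otimes\mu_i$ under $(y,\psi)\mapsto y\psi$. Then $\mu$ is supported on $\mathcal B$, has total mass zero and total variation $O(a^{-M}c_0)$. It satisfies $\int\langle t,\psi\rangle^i\,d\mu=i!\,G_i$ for all $1\le i<M$.

By Lemma 4, $G_i$ differs from the degree-$i$ part of (14) by $O(\eta\sum_{j\le i}E_j^M\|t\|_1^i)$. To extract the coefficient of $t^\alpha$, apply Cauchy's estimate in the at most $i$ coordinates where $\alpha_m>0$. With $\psi^\alpha:=\prod_m\psi(x_m)^{\alpha_m}$, this gives
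$$\Big|\int\psi^\alpha\,d\mu-\mathbb E(\beta-1)^\alpha\Big|\lesssim\eta\sum_{j\le|\alpha|}E_j(x)^M,\qquad1\le|\alpha|<M.\tag{15}$$

**Step 2: two probability measures.** Define $\chi\star\psi:=(1+\chi)(1+\psi)-1$. For $\chi,\psi\in\mathcal B$, its norm is at most $3a$.

Let $\varsigma:=\sum_i\varsigma_i$, whose moments of all orders below $M$ equal one. Let $R(\chi,\cdot)$ be the image of $\varsigma\otimes\mu$ under $(y,\psi)\mapsto y(\chi\star\psi)$. This is a signed measure on $\mathcal B$ of total mass zero. Its total variation is at most $1/2$ once $c_0$ is small relative to $a$. For every polynomial $F$ of degree less than $M$ in the values at $x_1,\dots,x_r$,
$$\int F\,dR(\chi,\cdot)=\int F(\chi\star\psi)\,d\mu(\psi).$$

Let $\pi_0$ be the point mass at the zero function, and let $|R|$ be the total variation kernel of $R$. Let $\pi$ be the probability measure proportional to $\sum_{k\ge0}\pi_0|R|^k$, and put
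$$\pi':=\pi+\pi R.$$
Since $\pi|R|\le\pi$, the measure $\pi'$ is also a probability measure on $\mathcal B$. For $F$ as above,
$$\mathbb E_{\pi'}F(\chi)=\mathbb E_\pi\Big[F(\chi)+\int F(\chi\star\psi)\,d\mu(\psi)\Big].\tag{16}$$

**Step 3: the hypotheses.** Partition $[0,1]^d$ into $K$ equal cubes and place a scaled copy of $S$ in each. These copies are the blocks. The uniform law on their union has density at most $2$.

On each block set $\Delta=\Delta_0(1+\chi)$, with an independent draw of $\chi$ read in the rescaled coordinates.

- Under $\mathbb P_0$, $\chi\sim\pi$ and the proportion is $\lambda(1-\eta)$.
- Under $\mathbb P_1$, $\chi\sim\pi'$ and the proportion is $\lambda$.

In both cases $\nu=1$. For $\chi\in\mathcal B$ we have
$$\|\chi\|_\infty\le a,\qquad\epsilon\|\chi\|_\infty\le aK^{-\gamma},\qquad\epsilon K^\gamma[\chi]_s\le a.$$
Distinct blocks are at distance $\gtrsim K^{-1/d}$. Hence $[\Delta]_s\le1/4+Ca$ on the support. For small $a$, all these models lie in $\Xi_1\cap\Xi_2$.

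**Step 4: comparison of moments.** Fix $r$ points of a block and $\alpha\in\{1,2,\dots\}^r$. Let $F(y):=\prod_m(1+y_m)^{\alpha_m}$, whose coefficients are nonnegative and sum to $2^{|\alpha|}$. Then
$$\mathbb E_1[u^\alpha|x]-\mathbb E_0[u^\alpha|x]=\Delta_0^\alpha\Big[\mathbb E_{\pi'}F(\chi)-\mathbb E_\pi\mathbb E_\beta F\big(\chi\star(\beta-1)\big)\Big],$$
where $|\Delta_0^\alpha|\le(\epsilon/2)^{|\alpha|}$. Split $F=F^-+F^+$ into its terms of degree below $M$ and of degree at least $M$.

As a polynomial in $\psi$, the function $F^-(\chi\star\psi)$ has degree at most $\min\{|\alpha|,M-1\}$. The absolute values of its coefficients sum to at most $3^M2^{|\alpha|}$. By (15) and (16), $F^-$ contributes to the bracket at most
$$C2^{|\alpha|}\eta\sum_{j\le\min\{|\alpha|,M-1\}}E_j^M.$$

The part $F^+$ vanishes unless $|\alpha|\ge M$. The vector $\chi\star(\beta-1)$ has entries in $[-1,1]$, and it equals $\chi$ with probability at least $1-r\eta$. So $F^+$ contributes at most $2^{|\alpha|}(2\sup_{\mathcal B}\|\chi\|_\infty^M+r\eta)$.

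Now use $\epsilon\le1$ and $(\epsilon\|\chi\|_\infty)^M\le a^MN^{-\gamma M}\le a^MN^{-1/2}$. We obtain
$$\big|\mathbb E_1[u^\alpha|x]-\mathbb E_0[u^\alpha|x]\big|\lesssim\sum_{j=2}^{M-1}\eta\epsilon^jE_j^M+a^MN^{-1/2}+r\eta\epsilon^M.$$
By (2), $\eta\epsilon^j\le c_0N^{-e_j}$ for $2\le j\le M$. The moment bound of Lemma 4 and $\sum_\alpha3^{|\alpha|}/\alpha!\le e^{3r}$ then give
$$D_r\lesssim r^3e^{3r}(c_0^2+a^{2M})/N.$$
Since $K\asymp N$, Lemma 3 yields $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\lesssim c_0^2+a^{2M}$. Choose $a$ small first, and then $c_0$. ∎

### B.4 Proof of Theorem 4

**Proportion.** We have $r_n\le\epsilon^{-2}N^{-e_2}\le(v_n/\epsilon)^2\to0$, so Theorem 2 applies.

**Variance.** We adapt the construction of Shen et al. (2020). Let $b:=aN^{-e_2/2}$ for a small constant $a$, so that $b=o(\epsilon)$. Partition the unit cube into $K=N_2$ equal cubes, and use as blocks their concentric subcubes of half the volume.

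Under $\mathbb P_1$, let $u_m=\Delta_0(x_m)+bZ_m$ with independent standard normal $Z_m$. This is model (1) with $\nu=1+b^2$.

Under $\mathbb P_0$, let $u_m=\Delta_0(x_m)+b\xi$, with one independent copy of $\xi$ per block. These models have $\nu=1$. If $M=2$, take $\xi=0$. If $M\ge3$, let $\xi$ follow the $M$-point Gauss–Hermite law, which is bounded and has the normal moments up to order $2M-1$. In the latter case $b=a\delta_2\asymp aK^{-\gamma}$, so the Hölder constraint holds for small $a$.

Expand $u^\alpha$ in powers of $b$, and let $y_m$ denote $Z_m$ or $\xi$. The terms of degree at least $k$ have total absolute expectation at most $(3b)^k\,\mathbb E\prod_m(1+|y_m|/3)^{\alpha_m}$. By Jensen's inequality,
$$\sum_\alpha\frac{3^{|\alpha|}}{\alpha!}\Big[\mathbb E\prod_m(1+|y_m|/3)^{\alpha_m}\Big]^2\le\mathbb E\prod_me^{3(1+|y_m|/3)^2}\le C^r.$$
The terms of degree at most one have the same expectation under both laws, so $D_r\le C^rb^4$.

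If $M=2$, Lemma 3 gives $\mathrm{KL}\lesssim Nb^4=a^4$. If $M\ge3$, moment matching also gives $D_1\lesssim b^{4M}$. Since $\delta_2^{4M}\le N^{-4\gamma M}\le N^{-2}$, Lemma 3 gives
$$\mathrm{KL}\lesssim Nb^{4M}+N^2b^4/K\lesssim a^4.$$
The two variances differ by $a^2N^{-e_2}$, so the claim follows for small $a$.

**Expert.** Use the uniform design, $\nu=1$ and proportion $\lambda$. Partition the unit cube into cubes of side $h\asymp N^{-1/(2s+d)}$. On each, add to $\Delta_0$ either zero or a scaled copy of a fixed smooth bump, with height $ah^s=o(\epsilon)$. For small $a$, all these models lie in the class.

The conditional density is at least $f(\cdot|0,1)/2$. For $|u|,|u'|\le1$,
$$\int\frac{(f(y|u,1)-f(y|u',1))^2}{f(y|0,1)}\,dy\lesssim(u-u')^2.$$
Two models that differ in one bump therefore have sample divergence $O(n\lambda^2a^2h^{2s+d})=O(a^2)$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator misidentifies, in expectation, a constant fraction of the $h^{-d}$ bumps under one of these models. Since the fraction is at most one, it exceeds a constant with constant probability. Apply this to the hypothesis nearest to $\overline\Delta_n$ in $L^2$. It gives $\|\overline\Delta_n-\Delta\|_2\gtrsim ah^s\asymp av_n$ with constant probability. ∎
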